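# Low-Dimensional Search Can Improve the Worst-Case Rate of Gradient Methods in Non-Euclidean Norms

Claude

*Autonomous unpublished manuscript*

**Abstract**—Deterministic methods for unconstrained convex minimization in $\mathbb R^n$ are considered that, at each of $N$ iterations, minimize the objective exactly over a subspace of dimension $m$ and evaluate one gradient. In the high-dimensional Euclidean setting such searches are known not to improve the worst-case rate. It is shown that in other norms they can improve it polynomially. Let $9\le m\le n/(60N)$. If the gradient is $L$-Lipschitz in $\ell_\infty$ and a solution lies within Euclidean distance $R$, the minimax error is $LR^2/(mN^2)$, against $LR^2/N^2$ for first-order methods, both up to logarithmic factors. If also $m\ge N$, the minimax error is found up to logarithmic factors for Hölder gradients in $\ell_q$ and distances in $\ell_p$, for all $p\le q$. The resulting formula is free of $m$ exactly when $p=q$ or $q=2$. For the Euclidean distance and an arbitrary smoothness norm, two-sided bounds are given in terms of Kolmogorov widths. The proposed method uses no smoothness constants or target accuracy, and its Euclidean version is primal-dual.

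---

The earliest optimal methods for smooth convex minimization solved an auxiliary problem in a few variables at every step [1]. Such searches were later revived [2–5], because for objectives $F(A^Tx)$, and in particular for dual problems, they require almost no extra multiplications by the matrix. They are regarded as a practical device only. Both [4] and [5] start from Nemirovski's result that low-dimensional minimization does not improve the worst-case rate.

That result concerns the Euclidean norm. In many problems smoothness and distance are measured in different norms. The first-order complexity of such classes was posed as a question in [6] and determined up to logarithms in [7]; see also [8]. We show that for these classes auxiliary minimization can beat the first-order lower bounds, and we compute by how much.

Consider the problem
$$f(x)\to\min_{x\in\mathbb R^n}$$
with solution $x_*$ and the origin as starting point. Let $\|\cdot\|$ be a norm and $\|\cdot\|_*$ its dual. The exponent conjugate to $p$ is written $p'$. Assume that, for some $\nu\in[0,1]$ and all $x,y$,
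$$\|\nabla f(y)-\nabla f(x)\|_*\le M\|y-x\|^\nu. \tag{1}$$
For a nonsmooth convex function, $\nabla f$ stands for any subgradient. Condition (1) implies
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac{M}{1+\nu}\|y-x\|^{1+\nu}. \tag{2}$$

An *$m$-search* takes an affine subspace of dimension at most $m$. It returns a minimizer of $f$ on this subspace, the value of $f$ there, and a (sub)gradient there that is orthogonal to the directions of the subspace. A $0$-search is an ordinary first-order oracle call. We assume throughout that the minima in question are attained.

Consider the convex functions that satisfy (1), attain their minimum on every affine subspace, and have a minimizer with $\|x_*\|_p\le R$. Let $\mathcal E(m,N)$ be the minimax error in the objective of deterministic methods that perform $N$ $m$-searches and then output a point. The worst case is taken over these functions and over all admissible answers. Subspaces may be chosen adaptively and may change completely between iterations. The letters $c,C$ denote positive absolute constants.

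We now describe a subspace search method (SSM). It uses a working norm $|\cdot|$, an exponent $r\ge1$, a fixed linear subspace $E$, and an integer $\kappa\ge0$. Let $g^\#$ be a maximizer of $\langle g,h\rangle$ over $|h|\le1$. Let $J_r(s)$ be the vector with entries $\operatorname{sign}(s_j)|s_j|^{r-1}$. Let $C_\kappa(s)$ be the coordinate subspace of the $\kappa$ entries of $s$ that are largest in absolute value.

**Algorithm 1: SSM**

**Input:** $|\cdot|$, $r$, $E$, $\kappa$
**Output:** $x^N$

1. $x^0=\operatorname{argmin}_{x\in E}f(x)$, $\ s^0=0$
2. **for** $k=0,\dots,N-1$ **do**
3. $\quad$ Take $g^k=\nabla f(x^k)$ from the last search; if $g^k=0$, output $x^k$ and stop
4. $\quad u^k=g^k/|g^k|_*$, $\ s^{k+1}=s^k+u^k$
5. $\quad V_{k+1}=E+C_\kappa(s^{k+1})+\operatorname{span}\{x^k,\ (g^k)^\#,\ J_r(s^{k+1})\}$
6. $\quad x^{k+1}=\operatorname{argmin}_{x\in V_{k+1}}f(x)$
7. **end for**

The method performs $N+1$ searches of dimension at most $\dim E+\kappa+3$. It does not use $M$, $\nu$, $R$, or a target accuracy.

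With the Euclidean norm, $r=2$, $E=\{0\}$ and $\kappa=0$, SSM is a version of Nemirovski's method and of SESOP [1, 2]. The gain comes from the first two terms in line 5. A gradient orthogonal to a suitable $E$ must be spread over many coordinates, by the phenomenon discovered by Kashin [9]. A gradient orthogonal to $C_\kappa(s)$ cannot increase the large entries of $s$; similar orthogonality constraints are used in discrepancy minimization [10]. Auxiliary subspaces also appear in deflated conjugate gradients [11] and in sketching [12]. For matrix games, savings in matrix-vector products were obtained by other means in [13].

We first state all the results and then prove them. For $1\le p\le q\le\infty$, put
$$\rho=\begin{cases}N^{-1/p}+m^{1/q-1/p}N^{-1/2},& q\le2,\\[2pt] D^\theta N^{-1/p},& q>2,\end{cases}$$
where
$$D=\min\Big\{1,\frac{n^{1/q}}{\sqrt m}\Big\},\qquad \theta=\min\Big\{1,\frac{1/p-1/q}{1/2-1/q}\Big\}.$$

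**Theorem 1.** *Let $\|\cdot\|=\|\cdot\|_q$, $1\le p\le q\le\infty$, $N\ge2$, and $9\le m\le n/(60N)$. Suppose that either $m\ge N$, or $q=\infty$ and $p\ge2$. Then*
$$c\,\frac{M(R\rho)^{1+\nu}}{(N\ln N)^\nu}\le\mathcal E(m,N)\le C\,\frac{M(\Lambda R\rho)^{1+\nu}}{N^\nu}, \tag{3}$$
*where $\Lambda=\min\{p',\ln n\}\sqrt{\min\{q,\ln n\}}$. The upper bound is attained by* SSM *for all $\nu$ simultaneously.*

*For $N\ge2$ and $n\ge8N$, the first-order error $\mathcal E(0,N)$ satisfies the lower bound in* (3) *with $\rho$ replaced by $N^{-1/p+\max\{0,\,1/q-1/2\}}$.*

The first-order lower bound is essentially known [6, 14]. Our proof gives it as a by-product, so the following comparisons are self-contained.

Take $p=2$, $q=\infty$ and $\nu=1$, the type of smoothness enjoyed by the log-sum-exp function. Then
$$\mathcal E(0,N)\ge\frac{cMR^2}{N^2\ln N},\qquad \frac{cMR^2}{mN^2\ln N}\le\mathcal E(m,N)\le\frac{CMR^2\ln n}{mN^2}.$$
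Searches of dimension $C\ln n\ln N$ already outperform every deterministic first-order method. Searches of dimension $N\ln n$ give the rate $N^{-3}$.

For $p=6/5$, $q=3/2$ and $\nu=1$, the bounds do not grow with $n$. If $n\ge60N^3$, the first-order error is at least $cMR^2N^{-7/3}/\ln N$, while searches of dimension $N^2$ give $CMR^2N^{-8/3}$.

In general, $m$ drops out of the formula for $\rho$ exactly when $p=q$ or $q=2$. Nemirovski's result is the case $p=q=2$.

Now let the distance be Euclidean and the smoothness norm arbitrary. Seminorms are also allowed in Theorem 2. Put $G=\{g:\langle g,h\rangle\le\|h\|\text{ for all }h\}$ and
$$w(E)=\max_{\|h\|_2\le1}\ \min_{v\in E}\|h-v\|=\max\{\|g\|_2:\ g\in G,\ g\perp E\}. \tag{4}$$
The equality follows from duality. The number $w_d=\inf_{\dim E\le d}w(E)$ is the Kolmogorov width of the Euclidean unit ball.

By *Euclidean* SSM we mean SSM with $|\cdot|=\|\cdot\|_2$, $r=2$ and $\kappa=0$. Its only input is $E$. As in [4], $f$ is called $\gamma$-weakly quasiconvex, $\gamma\in(0,1]$, if
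$$\gamma(f(x)-f(x_*))\le\langle\nabla f(x),x-x_*\rangle\quad\text{for all }x. \tag{5}$$
Convex functions satisfy (5) with $\gamma=1$.

**Theorem 2.** *Let $f$ be convex or differentiable and satisfy* (2) *for a seminorm $\|\cdot\|$. Let $w=w(E)$. If $\nu=1$, then Euclidean* SSM *gives*
$$\min_{k<N}\|\nabla f(x^k)\|_2^2\le\frac{2Mw^2(f(0)-f(x_*))}{N}.$$
*If* (5) *holds, then for every $\nu\in[0,1]$*
$$f(x^N)-f(x_*)\le M\Big(\frac{2w\|x_*\|_2}{\gamma}\Big)^{1+\nu}N^{-\frac{1+3\nu}2}.$$
*If $E$ is spanned by $d$ independent copies of a standard Gaussian vector $\xi$, then with probability at least $1-e^{-d/18}$*
$$w(E)\le 4\,\mathbb E\|\xi\|/\sqrt d. \tag{6}$$

Thus the Lipschitz constant is multiplied by $w^2$ in the nonconvex, weakly quasiconvex and convex estimates alike. With a Gaussian $E$, the method does not need to know the norm.

**Theorem 3.** *Let $p=2$, $m\ge3$, $N\ge2$, and let $\|\cdot\|$ be any norm on $\mathbb R^n$. Then*
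$$c\,\frac{M(Rw_{m+2N+1})^{1+\nu}}{N^{(1+3\nu)/2}\ln^\nu N}\le\mathcal E(m,N)\le C\,\frac{M(Rw_{m-3})^{1+\nu}}{N^{(1+3\nu)/2}}.$$

For $m\ge\max\{N,4\}$, the two sides differ only by the factor $C\ln^\nu N$ and by a constant factor in the index of the width. In this range one fixed subspace and three moving directions are essentially as good as any adaptive choice of subspaces.

Next consider the linearly constrained problem
$$\phi(z)\to\min_{z\in Z,\ Az=b}$$
with optimal value $\phi_*$. Let $Z\subset\mathbb R^K$ be compact and convex, and let $b$ lie in the relative interior of $AZ$. Let $\phi$ be continuous and $\mu$-strongly convex in a norm $\|\cdot\|_Z$. The dual objective is
$$f(x)=\max_{z\in Z}\{\langle x,Az-b\rangle-\phi(z)\},$$
with maximizer $z(x)$ and gradient $Az(x)-b$. It attains its minimum on every subspace. It satisfies (2) with $\nu=1$, $M=1/\mu$ and $\|x\|=\|A^Tx\|_{Z,*}$.

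Apply Euclidean SSM to $f$. If some $g^k$ is zero, then $z(x^k)$ is an exact solution. Otherwise put
$$\tilde z^N=\Big(\sum_{k<N}\frac1{\|g^k\|_2}\Big)^{-1}\sum_{k<N}\frac{z(x^k)}{\|g^k\|_2}.$$

**Theorem 4.** *Under these assumptions, for even $N$ and $R=\|x_*\|_2$,*
$$\phi(\tilde z^N)\le\phi_*,\qquad\|A\tilde z^N-b\|_2\le\frac{16\,w(E)^2R}{\mu N^2}.$$

The products of $A^T$ with a basis of $E$ are computed once and in parallel. After that, an iteration needs one product with $A$ and one with $A^T$, and the search needs none.

For example, let $Z$ be the simplex, let $\phi$ be a linear function plus $\mu\sum_i z_i\ln z_i$, and let the columns of $A$ have Euclidean norm at most $\alpha$. The usual Lipschitz constant of the dual gradient is $\alpha^2/\mu$. For a Gaussian $E$, estimate (6) gives $w(E)^2\le32\alpha^2\ln(2K)/d$ with probability at least $1-e^{-d/18}$. The residual bound $16LR/N^2$ of [4] is then divided by $d/(32\ln 2K)$.

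We turn to the proofs, beginning with the upper bounds. If SSM stops at line 3, the claims are trivial, so assume that it does not. The search conditions give, for all $k\ge0$,
$$g^k\perp E,\qquad g^k\perp x^k,\qquad g^k\perp J_r(s^k), \tag{7}$$
and $g^k\perp C_\kappa(s^k)$ for $k\ge1$.

**Lemma 1.** *Suppose that* (5) *holds and that, for some $M'>0$, all $k$ and all $h\ge0$,*
$$f(x^{k+1})\le f(x^k)-h|g^k|_*+\frac{M'h^{1+\nu}}{1+\nu}. \tag{8}$$
*Then*
$$f(x^N)-f(x_*)\le\frac{M'}{N^\nu}\Big(\frac{2|\langle s^N,x_*\rangle|}{\gamma N}\Big)^{1+\nu}.$$

**Proof.** Let $\delta_k=f(x^k)-f(x_*)$, $\Delta_k=\delta_k-\delta_{k+1}\ge0$, and $\beta=\nu/(1+\nu)\le1/2$. We may assume that $\delta_N>0$.

By (8), $|g^k|_*\le\Delta_k/h+M'h^\nu$ for all $h>0$. Taking $h=(\Delta_k/M')^{1/(1+\nu)}$ gives
$$|g^k|_*\le2M'^{\,1-\beta}\Delta_k^\beta.$$
The case $\Delta_k=0$ can occur only for $\nu=0$, and then this bound holds with $0^0=1$.

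By (5) and (7), $\gamma\delta_k\le-\langle g^k,x_*\rangle$. Hence
$$\frac{|\langle s^N,x_*\rangle|}{\gamma}\ge\sum_{k<N}\frac{\delta_k}{|g^k|_*}\ge\frac{\delta_N^{1-2\beta}}{2M'^{\,1-\beta}}\sum_{k<N}\Big(\frac{\Delta_k}{\delta_k^2}\Big)^{-\beta}.$$
Moreover, $\sum_k\Delta_k/\delta_k^2\le\sum_k(1/\delta_{k+1}-1/\delta_k)\le1/\delta_N$. By Jensen's inequality, the last sum in the display is at least $N(N\delta_N)^\beta$. Solving for $\delta_N$, with $1-\beta=1/(1+\nu)$, proves the lemma. ∎

**Lemma 2.** (a) *If $1\le r\le2$ and $\|u^k\|_r\le\omega$ for all $k$, then $\|s^N\|_r\le\omega(2N)^{1/r}$.*

(b) *If $2\le t\le r$, $\kappa\ge1$, and $\|u^k\|_t\le\omega$ for all $k$, then*
$$\|s^N\|_r\le2r\omega\max\{N^{1/r},\ \kappa^{1/r-1/t}\sqrt N\}.$$

**Proof.** By scaling, take $\omega=1$. Write $s=s^k$ and $u=u^k$.

(a) For $r=1$ this follows from the triangle inequality. For $1<r\le2$, the derivative of $|\cdot|^r$ is $(r-1)$-Hölder with constant $r2^{2-r}$. Therefore
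$$\|s+u\|_r^r\le\|s\|_r^r+r\langle J_r(s),u\rangle+2\|u\|_r^r.$$
The middle term vanishes by (7). Sum over $k$.

(b) Distinguishing the cases $|u_j|\le|s_j|/r$ and $|u_j|>|s_j|/r$, we get
$$(|s_j|+|u_j|)^{r-2}\le e|s_j|^{r-2}+(r+1)^{r-2}|u_j|^{r-2}.$$
Taylor's formula, (7), and $\|u\|_r\le\|u\|_t\le1$ now give
$$\|s+u\|_r^r\le\|s\|_r^r+2r^2\sum_j|s_j|^{r-2}u_j^2+2r^r.$$
Either $s=0$, or $u$ vanishes on the $\kappa$ largest entries of $s$. So $|s_j|\le\kappa^{-1/r}\|s\|_r$ on the support of $u$. By Hölder's inequality,
$$\sum_j|s_j|^{r-2}u_j^2\le(\kappa^{-1/r}\|s\|_r)^{2r/t-2}\sum_j|s_j|^{r(1-2/t)}u_j^2\le\kappa^{2/r-2/t}\|s\|_r^{r-2}.$$
For $B=\max_{k\le N}\|s^k\|_r$, summation yields
$$B^r\le2Nr^2\kappa^{2/r-2/t}B^{r-2}+2Nr^r.$$
One of the two terms on the right is at least $B^r/2$, and the claim follows. ∎

**Proof of Theorem 2.** By (4), there is $v\in E$ with $\|u^k-v\|\le w$. The point $x^k-h(u^k-v)$ lies in $V_{k+1}$, and $\langle g^k,u^k-v\rangle=\|g^k\|_2$. So (2) gives (8) with $M'=Mw^{1+\nu}$. We may assume $M'>0$, since otherwise (8) forces $g^0=0$.

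For $\nu=1$, minimize (8) over $h$ and sum over $k$ to obtain the first estimate. Since $u^k\perp s^k$, we have $\|s^N\|_2=\sqrt N$. Lemma 1 then gives the second estimate.

For (6) we use Gordon's theorem [15]. If $\Gamma$ is a $d\times n$ standard Gaussian matrix and $S$ is a closed subset of the unit sphere, then with probability at least $1-e^{-t^2/2}$
$$\min_{g\in S}\|\Gamma g\|_2\ge\frac d{\sqrt{d+1}}-\mathbb E\max_{g\in S}\langle\xi,g\rangle-t.$$
Let $\bar w$ be the right-hand side of (6), and let $S$ be the set of unit vectors in $G/\bar w$. If $S$ is empty, there is nothing to prove. Otherwise the expectation above is at most $\sqrt d/4$, so the right-hand side is positive for $t=\sqrt d/3$. Then $E^\perp=\ker\Gamma$ misses $S$, and (4) gives $w(E)\le\bar w$. ∎

**Proof of Theorem 4.** By (7) and weak duality,
$$\phi(z(x^k))=\langle x^k,g^k\rangle-f(x^k)=-f(x^k)\le\phi_*.$$
Convexity of $\phi$ gives the first claim.

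Let $L=w(E)^2/\mu$. By (8) and Theorem 2,
$$\sum_{k=N/2}^{N-1}\|g^k\|_2^2\le2L\big(f(x^{N/2})-f(x_*)\big)\le\frac{32L^2R^2}{N^2}.$$
Jensen's inequality gives $\sum_{k<N}\|g^k\|_2^{-1}\ge N^{5/2}/(16LR)$. Finally, $A\tilde z^N-b=s^N/\sum_{k<N}\|g^k\|_2^{-1}$ and $\|s^N\|_2=\sqrt N$. ∎

**Proof of the upper bounds in Theorems 1 and 3.** We run $N-1\ge N/2$ iterations. This changes only the constants, so we keep writing $N$. The upper bound in Theorem 3 follows from Theorem 2.

For Theorem 1, take $|\cdot|=\|\cdot\|_q$, $r=\min\{p',\ln n\}$ and $\kappa=\lfloor m/3\rfloor\ge m/4$. Condition (2) gives (8) with $M'=M$. Since $|\langle s^N,x_*\rangle|\le R\|s^N\|_r$, Lemma 1 reduces the claim to
$$\|s^N\|_r\le C\Lambda N\rho. \tag{9}$$
We use the inequality $a^{1/r}\le e\,a^{1/p'}$, valid for $1\le a\le n$.

Let $q\le2$. Take $E=\{0\}$ and $t=\min\{q',r\}$. Then $\|u^k\|_t\le e$, because $t<q'$ is possible only when $t=\ln n$. Also $\kappa^{1/r-1/t}\le e\kappa^{1/q-1/p}$. Lemma 2(b) gives (9).

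Let $q>2$. We have $\mathbb E\|\xi\|_q\le C\sqrt{\min\{q,\ln n\}}\,n^{1/q}$, and $w(E)\le1$ for every $E$. By (6), we can fix $E$ of dimension $\lfloor m/3\rfloor$ with
$$\|u^k\|_2\le w(E)\le C\sqrt{\min\{q,\ln n\}}\,D.$$
The searches have dimension at most $2\lfloor m/3\rfloor+3\le m$.

If $p\ge2$, then $r=p'$ and $\|u^k\|_{p'}\le\|u^k\|_2^\theta\|u^k\|_{q'}^{1-\theta}\le w(E)^\theta$. Lemma 2(a) gives (9).

If $p<2$, then $\theta=1$ and $\kappa\ge N/4$. Lemma 2(b) with $t=2$ gives $\|s^N\|_r\le4r\,w(E)N^{1/r}$, and (9) follows again. ∎

For the lower bounds we use a resisting oracle built on a locally smoothed maximum, following Guzmán and Nemirovski [14]. Here it must answer whole subspaces consistently.

Let $T=N+1$, and regard the output of the method as a $T$-th query consisting of one point. Fix $\tau>0$, and put $\eta=\tau/(6T)$ and $\epsilon=1/\ln(T+2)$. For $t\le T$ and $z=(z_0,\dots,z_t)$, define
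$$\sigma_t(z)=\max_{\lambda\ge0,\ \sum_i\lambda_i=1}\Big\{\langle\lambda,z\rangle-\frac\eta{1+\epsilon}\sum_{i=0}^t\lambda_i^{1+\epsilon}\Big\}.$$
The maximizer $\lambda(z)$ is unique and equals $\nabla\sigma_t(z)$. We need three properties.

(i) The function $\sigma_t$ is convex and nondecreasing in each argument, and $\max_iz_i-\eta\le\sigma_t(z)\le\max_iz_i$.

(ii) We have $\|\lambda(z)-\lambda(z')\|_1\le\min\{2,\ \frac e{\epsilon\eta}\|z-z'\|_\infty\}$. Indeed, inside the simplex,
$$\sum_i\lambda_i^{\epsilon-1}v_i^2\ge\frac{\|v\|_1^2}{\sum_i\lambda_i^{1-\epsilon}}\ge\frac{\|v\|_1^2}{e}.$$
So the penalty is $(\epsilon\eta/e)$-strongly convex in $\ell_1$.

(iii) If $z_j<z_i-\eta$ for some $i$, then $\lambda_j(z)=0$. Otherwise, moving a little weight from $j$ to $i$ would increase the objective. Deleting such arguments therefore changes neither the value nor the remaining partial derivatives.

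Given vectors $a^1,a^2,\dots$, let
$$F_t(x)=\sigma_t\big(-\tau,\ \langle a^1,x\rangle-2\eta,\ \dots,\ \langle a^t,x\rangle-2t\eta\big).$$

This function attains its minimum on every affine subspace. To see this, write $\sigma_t(z)=\min_v\{\max_i(z_i-v_i)+\psi(v)\}$, where $\psi$ is the conjugate of $\frac\eta{1+\epsilon}\sum_i|\lambda_i|^{1+\epsilon}$ and grows superlinearly. For fixed $v$, minimization over the subspace is a linear program that is bounded below. Its value is attained and is Lipschitz in $v$, so the minimum over $v$ is attained too. The same argument applies if $\langle a^t,x\rangle$ is replaced by a maximum of finitely many linear functions.

**Lemma 3.** *Suppose that, in response to any successive queries $S_1,\dots,S_T$ of dimension at most $m$, one can choose vectors $a^t$ with $\|a^t\|_*\le1$ and minimizers $y^t$ of $F_t$ on $S_t$ so that*
$$\langle a^t,y^t\rangle\ge0,\qquad\langle a^j,y^t\rangle\le\langle a^t,y^t\rangle\quad(j>t). \tag{10}$$
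*Suppose also that at the end there is $x_*$ with $\|x_*\|_p\le R$ and $\langle a^t,x_*\rangle\le-\tau$ for all $t$. Then*
$$\mathcal E(m,N)\ge\frac{M\tau^{1+\nu}}{4\,(9T\ln(T+2))^\nu}.$$

**Proof.** Let $\chi=\frac M2\big(\tau/(9T\ln(T+2))\big)^\nu$ and $f=\chi F_T$. By (ii) and the inequality $\min\{2,a\}\le2(a/2)^\nu$, the function $f$ satisfies (1).

Answer the $t$-th query with $y^t$, $\chi F_t(y^t)$ and $\chi\nabla F_t(y^t)$. By (10), at $y^t$ every argument of $\sigma_T$ with index $j>t$ is at least $2\eta$ below the $t$-th argument. By (iii), $F_T$ and $F_t$ have the same value and gradient at $y^t$. This gradient is orthogonal to the directions of $S_t$, so $y^t$ minimizes $f$ on $S_t$. All the answers are therefore valid for $f$.

At $x_*$, property (iii) shows that only $\lambda_0$ is nonzero. Hence $x_*$ minimizes $f$, and $F_T(x_*)\le-\tau$. At the output, $F_T(y^T)\ge-(2T+1)\eta\ge-\tau/2$. The error is at least $\chi\tau/2$. ∎

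One way to ensure (10) is to take $a^t$ orthogonal to
$$W_t=\operatorname{span}\big(S_t\cup\{y^1,\dots,y^{t-1}\}\big),\qquad\dim W_t\le m+t.$$
Then all the inner products in (10) are zero.

**Proof of the lower bound in Theorem 3.** Let $w=w_{m+2N+1}$; we may assume $w>0$. The subspace $W_t+\operatorname{span}\{a^1,\dots,a^{t-1}\}$ has dimension at most $m+2N+1$. By (4), there is $a^t$ orthogonal to it with $\|a^t\|_*\le1$ and $\|a^t\|_2=w$. Apply Lemma 3 with $x_*=-\frac R{w\sqrt T}\sum_ta^t$ and $\tau=Rw/\sqrt T$. ∎

**Proof of the lower bounds in Theorem 1.** We give three rules for choosing $a^t$.

*Rule A: a common support.* Let $q\le2$ and $k=2(m+2T)\le n$. Consider the vectors of the cube $[-1,1]^k\times\{0\}$ that are orthogonal to $W_t$ and to the previously chosen $\bar a^1,\dots,\bar a^{t-1}$. Let $\bar a^t$ be a vertex of this polytope. There are at most $k/2$ equations, so at least $k/2$ entries of $\bar a^t$ equal $\pm1$. Put
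$$a^t=k^{-1/q'}\bar a^t,\qquad x_*=-RT^{-1/2}k^{-1/p}\sum_t\bar a^t.$$
Since $p\le2$, orthogonality gives $\|\sum_t\bar a^t\|_p\le k^{1/p-1/2}\sqrt{Tk}$. Hence $\|x_*\|_p\le R$, and Lemma 3 applies with
$$\tau=\tfrac12RT^{-1/2}k^{1/q-1/p}. \tag{11}$$

*Rule B: corrected sparse vectors.* This is a sequential form of a construction used in width estimates; cf. [16]. Let $m\ge N$ and $n\ge60mN$, and fix an integer $1\le k\le m$. We choose sign vectors $h^t$ with disjoint supports of size $k$, together with corrections $v^t$. Let $P_t$ be the orthogonal projector onto
$$U_t=W_t+\operatorname{span}\{h^j,v^j:j<t\},\qquad\dim U_t\le m+3T\le7m.$$

At least $n/2$ coordinates are unused at every step. For a random sign vector $h$ on a random $k$-subset of them, $\mathbb E\,hh^T\preceq(2k/n)I$. So we can choose $h^t$ such that $v^t=P_th^t$ satisfies $\|v^t\|_2^2\le14km/n$. Put $\bar a^t=h^t-v^t$; this vector is orthogonal to $U_t$.

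For $j<t$ we have $\langle\bar a^t,h^j\rangle=0$. For $j\ge t$ we have $v^t\in U_j$, so $\langle v^t,h^j\rangle=\langle v^t,v^j\rangle$. Therefore
$$\Big\langle\bar a^t,\sum_jh^j\Big\rangle=k-\sum_{j\ge t}\langle v^t,v^j\rangle\ge k-\frac{14kmT}n\ge\frac k2.$$
Let $B$ be an a priori bound on $\|\bar a^t\|_{q'}$. With $a^t=\bar a^t/B$ and $x_*=-R(kT)^{-1/p}\sum_jh^j$, Lemma 3 applies with
$$\tau=\frac{Rk^{1-1/p}}{2BT^{1/p}}. \tag{12}$$

If $q\le2$, take $k=1$. Then $\|\bar a^t\|_{q'}\le\|\bar a^t\|_2\le1$, so $B=1$ and $\tau=RT^{-1/p}/2$.

If $q>2$, then
$$\|\bar a^t\|_{q'}\le k^{1-1/q}+n^{1/2-1/q}\|v^t\|_2\le k^{1-1/q}+4\sqrt k/D=:B.$$
For $p\le2$, take $k=1$. Then $B\le5/D$ and $\tau\ge RDT^{-1/p}/10$. For $p>2$, take $k=\lceil D^{-1/(1/2-1/q)}\rceil$, which is at most $m$ because $n\ge m$. Then $B\le5k^{1-1/q}$ and $\tau\ge RD^\theta T^{-1/p}/20$.

*Rule C: largest coordinates.* Let $m\ge0$ be arbitrary and $n\ge(m+1)T$. Let $I_t$ be the set of coordinates outside the supports of $a^1,\dots,a^{t-1}$. Each support will have size at most $m+1$, so $|I_t|\ge m+1$.

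In $F_t$, temporarily replace $\langle a^t,x\rangle$ by $H_t(x)=\max_{j\in I_t}|x_j|$. Let $y^t$ minimize the resulting convex function on $S_t$. By the chain rule, there is $v\in\partial H_t(y^t)$ such that $\sum_{1\le i<t}\lambda_ia^i+\lambda_tv$ is orthogonal to the directions of $S_t$. Here $\lambda$ is the gradient of $\sigma_t$ at the corresponding arguments.

Consider the vectors of $\partial H_t(y^t)$ that have the same projection onto the directions of $S_t$ as $v$. Let $a^t$ be a vertex of this polytope. The set $\partial H_t(y^t)$ is a face, possibly the whole, of the unit $\ell_1$-ball of $\mathbb R^{I_t}$. At most $m$ equations were imposed, so $a^t$ lies in a face of that ball of dimension at most $m<|I_t|$. Consequently $\|a^t\|_1=1$, and $a^t$ has at most $m+1$ nonzero entries.

Since $\langle a^t,y^t\rangle=H_t(y^t)\ge0$, restoring $\langle a^t,x\rangle$ leaves the arguments of $\sigma_t$ at $y^t$ unchanged. The gradient $\nabla F_t(y^t)$ is then orthogonal to the directions of $S_t$, so $y^t$ minimizes $F_t$ on $S_t$. For $j>t$, the vector $a^j$ is supported in $I_t$, so $\langle a^j,y^t\rangle\le H_t(y^t)$. This proves (10).

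The supports are disjoint, and $\|a^t\|_{q'}\le1$. With $x_*=-\tau\sum_t\operatorname{sign}a^t$, Lemma 3 applies with
$$\tau=R\big((m+1)T\big)^{-1/p}. \tag{13}$$

It remains to collect the cases. For $m\ge N$ and $q\le2$, the larger of (11) and (12) is at least $cR\rho$. For $m\ge N$ and $q>2$, Rule B gives $\tau\ge cR\rho$. For $q=\infty$ and $p\ge2$ we have $\rho=(mN)^{-1/p}$, and (13) suffices for every $m$. The first-order bound follows by putting $m=0$ in (11) when $q\le2$, and in (13) when $q>2$. ∎

The bounds above count exact searches and gradient evaluations, not the arithmetic inside a search. The lower bounds are proved for deterministic methods only. We leave open the logarithmic gaps in (3), the randomized minimax error, and matching bounds for $m<N$ outside the case $q=\infty$, $p\ge2$.
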